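\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bnet}{\beta_{\mathrm{net}}}
\newcommand{\teta}{\widetilde{\eta}}
\newcommand{\tgam}{\widetilde{\gamma}}
\newcommand{\asl}{\textnormal{A}^2\textnormal{SL}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\allowdisplaybreaks

\title{Sharp Error Rates for Doubly Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly adaptive social learning ($\asl$) lets a network of agents decide among several hypotheses while each agent is still learning its decision model. The models are trained by stochastic gradient descent with constant step-sizes $\eta$ and $\teta$, and past beliefs are discounted through a parameter $\delta$. The available guarantee bounds the steady-state error probability by $O(\delta)+O(\eta)+O(\teta)$, for data with finite variance and step-sizes at most proportional to $\delta$. We determine the true decay rates. First, the step-sizes cause no error floor: if they lie below a threshold that does not depend on $\delta$, the error probability is $o(\delta^{p-1})$ whenever the data have a finite moment of order $p\geq1$. Second, for sub-Gaussian data it is exponentially small in $\min\{\delta^{-1},(\eta\delta)^{-2/3}\}$. Neither rate can be improved. In particular, Gaussian data with intermittent training exhibit a transition at $\eta\approx\sqrt{\delta}$. Third, below this transition we obtain the exact error exponent, as the value of a deterministic control problem.
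\end{abstract}

\section{Introduction and Related Work}
Agents performing social learning combine private observations with the opinions of their neighbors in order to identify a hypothesis~\cite{SLBook,nedic,lalitha}. When the likelihoods are known and the environment is static, their error probability is well understood, down to sub-exponential factors~\cite{Scala,Limit}.

Two lines of work relax these premises. Adaptive social learning (ASL) tracks a changing hypothesis by discounting old beliefs with a parameter $\delta$. For fixed decision models, its error probability decays exponentially in $1/\delta$ with a known exponent~\cite{ASL,HuOpt}. Social machine learning deals with unknown likelihoods, but the models are trained offline and then frozen~\cite{SML,HuSML}.

The $\asl$ strategy of Carpentiero, Bordignon, Matta, and Sayed~\cite{A2SL,A2SLconf} handles both issues, by running ASL on models that are continually updated through stochastic gradient descent (SGD) with step-sizes $\eta$ and $\teta$. Theorem~1 of~\cite{A2SL}, which to our knowledge is the best guarantee for this strategy, gives a steady-state error probability $O(\delta)+O(\eta)+O(\teta)$. It leaves open whether the step-sizes must vanish for the agents to learn, and whether the exponential accuracy of ASL survives online training.

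Rare events of SGD itself have been studied through large deviations~\cite{Bajovic,Azizian,Hult} and under heavy-tailed noise~\cite{Lou,Li}. These works concern the iterates, their paths, or their averages. A decision error of $\asl$ involves instead a discounted sum of products between the iterates and a second unbounded data stream. Moreover, training is intermittent, and the two time scales can be arbitrarily far apart.

We answer both questions for the unmodified $\asl$ strategy.
\begin{itemize}
\item Theorem~\ref{th:upper} removes the terms $O(\eta)$ and $O(\teta)$, as well as the constraint tying the step-sizes to $\delta$. It yields consistency under first moments, the rate $o(\delta)$ under the assumptions of~\cite{A2SL}, and exponential bounds for sub-Gaussian data.
\item Theorem~\ref{th:lower} gives matching lower bounds. With Gaussian data and intermittent training, the rate $e^{-c/\delta}$ holds if, and only if, $\eta=O(\sqrt\delta)$.
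\item Theorem~\ref{th:exponent} gives the exact error exponent whenever $\eta,\teta=o(\sqrt\delta)$. As $\delta\to0$, this range contains all the step-sizes admitted in~\cite{A2SL}.
\end{itemize}

Several ingredients are borrowed. The fact that averaging suppresses the fluctuations of SGD goes back to~\cite{Polyak}. The smoothed norm in Lemma~\ref{lem:sgd} is the case $p=1$ of the Lyapunov function in~\cite{Li}; see also~\cite{Fatkhullin}. Lemma~\ref{lem:sums} uses the truncation method of~\cite{FukNagaev}. Theorem~\ref{th:exponent} follows the relative-entropy approach to large deviations~\cite{Csiszar,DupuisEllis}.

{\bf Notation}. Random variables are in bold font, except in the appendices. The positive constants $c,C$ may change from line to line. They depend on the \emph{problem} (network, data distributions, regularization parameters, moment order), but not on $\delta,\eta,\teta$, on time, or on the initial state. We write $\log^+x=\max\{\log x,0\}$, and $f\asymp g$ when $cg\leq f\leq Cg$. A vector $\bm x$ is sub-Gaussian if $\E e^{c\|\bm x\|^2}<\infty$ for some $c>0$.

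\section{Background}
We adopt the model of~\cite{A2SL}. There are $K$ agents and a set of hypotheses $\Theta=\{\theta_1,\ldots,\theta_H\}$, of which $\theta_0$ denotes the true one. Agent $k$ gives weight $a_{jk}\geq0$ to agent $j$.

\begin{assumption}[{\bf Combination matrix}]\label{as:net}
The matrix $A=[a_{jk}]$ is left-stochastic and primitive. Hence it has a Perron vector $v$ with positive entries adding up to $1$, and $|[A^m]_{jk}-v_j|\leq C\zeta^m$ for some $\zeta<1$.\hfill$\square$
\end{assumption}

At time $t$, agent $k$ receives a training pair $(\bm x'_{k,t},\bm\theta'_{k,t})$ if $\bm\alpha^{\tr}_{k,t}=1$, and a prediction sample $\bm x_{k,t}$ if $\bm\alpha^{\pr}_{k,t}=1$. These two Bernoulli variables have means $q_k^{\tr}>0$ and $q_k^{\pr}>0$. Every label has positive probability. A training feature with label $\theta$ follows an unknown model $\ell_k^\star(\cdot|\theta)$, and the prediction samples follow $\ell_k^\star(\cdot|\theta_0)$. A unit entry is appended to all feature vectors.

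\begin{assumption}[{\bf Data streams}]\label{as:data}
For each agent, the training pairs, the prediction samples, and the two Bernoulli sequences form four mutually independent iid sequences. All features have a finite first moment.\hfill$\square$
\end{assumption}

As in~\cite{A2SL}, we examine the interval following a drift, which is placed at time $0$. The past is summarized by an arbitrary deterministic initial state with positive beliefs.

\section{$\asl$ Strategy}
For a parameter $z=\mathrm{col}\{z(\theta_1),\ldots,z(\theta_{H-1})\}$, with $z(\theta_H)=0$, define the logistic loss
\beq
L(z;h,\theta)=-h^\top z(\theta)+\log\sum_{\vartheta\in\Theta}e^{h^\top z(\vartheta)}.
\eeq
Given regularization parameters $\rho,\widetilde\rho>0$, each agent updates a posterior model $\bm w_{k,t}$, a prior model $\bm u_{k,t}$, and a belief $\bm\mu_{k,t}$:
\begin{subequations}
\begin{align}
\bm w_{k,t}&=\bm w_{k,t-1}-\eta\,\bm\alpha^{\tr}_{k,t}\big[\rho\,\bm w_{k,t-1}+\nabla L(\bm w_{k,t-1};\bm x'_{k,t},\bm\theta'_{k,t})\big],\label{eq:w}\\
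\bm u_{k,t}&=\bm u_{k,t-1}-\teta\,\bm\alpha^{\tr}_{k,t}\big[\widetilde\rho\,\bm u_{k,t-1}+\nabla L(\bm u_{k,t-1};1,\bm\theta'_{k,t})\big],\label{eq:u}\\
\bm\mu_{k,t}(\theta)&\propto\prod_{j=1}^K\Big[\bm\mu_{j,t-1}^{1-\delta}(\theta)\exp\big\{\bm\alpha^{\pr}_{j,t}\big(\bm x_{j,t}^\top\bm w_{j,t}(\theta)-\bm u_{j,t}(\theta)\big)\big\}\Big]^{a_{jk}}.
\end{align}
\end{subequations}
Since \eqref{eq:w} and \eqref{eq:u} have the same form, we regard them as $2K$ \emph{learners} indexed by $i$. For the two learners of agent $j$ we set, respectively,
\beq
(\bm z_{i,t},\bm h_{i,t},\eta_i,\rho_i)=(\bm w_{j,t},\bm x'_{j,t},\eta,\rho)\quad\text{and}\quad(\bm u_{j,t},1,\teta,\widetilde\rho).
\eeq
Both inherit the label $\bm\theta'_{i,t}=\bm\theta'_{j,t}$, the indicator $\bm\alpha_{i,t}=\bm\alpha^{\tr}_{j,t}$ with mean $q_i$, and the weight $v_i=v_j$. The target $z_i^o$ (that is, $w_j^o$ or $u_j^o$) is the unique minimizer of $\E L(z;\bm h_i,\bm\theta'_i)+\rho_i\|z\|^2/2$. We omit the time index when referring to a generic sample.

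Fix $\theta\neq\theta_0$. For the two learners of agent $j$, define the vectors $\bm y_{i,t}$ through
\beq
\bm y_{i,t}^\top w=\bm\alpha^{\pr}_{j,t}\,\bm x_{j,t}^\top[w(\theta_0)-w(\theta)],\qquad
\bm y_{i,t}^\top u=-\bm\alpha^{\pr}_{j,t}[u(\theta_0)-u(\theta)].
\eeq
The log belief ratio $\bm\beta_{k,t}(\theta)=\log[\bm\mu_{k,t}(\theta_0)/\bm\mu_{k,t}(\theta)]$ then satisfies
\beq\label{eq:unfold}
\delta\bm\beta_{k,t}(\theta)=\delta(1-\delta)^t\sum_{j=1}^K[A^t]_{jk}\beta_{j,0}(\theta)+\sum_i\sum_{s=1}^t\omega_sA_{i,s}\,\bm y_{i,s}^\top\bm z_{i,s},
\eeq
where $\omega_s=\delta(1-\delta)^{t-s}$, and $A_{i,s}=[A^{t-s+1}]_{jk}\in[0,1]$ if learner $i$ belongs to agent $j$. By Assumption~\ref{as:net},
\beq\label{eq:mix}
\sum_{s=1}^t\omega_s|A_{i,s}-v_i|\leq C\delta.
\eeq

\section{$\asl$ Learning Behavior}
The performance of agent $k$ is measured by the error probability
\beq
p_{k,t}=\P\big[\exists\,\theta\neq\theta_0:\bm\beta_{k,t}(\theta)\leq0\big].
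\eeq
Let $\bm\lambda^o_t(\theta)=\sum_iv_i\,\bm y_{i,t}^\top z_i^o$ be the network statistic built from the target models. We use the identifiability condition of~\cite{A2SL}.

\begin{assumption}[{\bf Global identifiability}]\label{as:id}
For all $\theta\neq\theta_0$, $\bnet(\theta)\triangleq\E\bm\lambda^o(\theta)>0$.\hfill$\square$
\end{assumption}

For features with finite second moment, Theorem~1 of~\cite{A2SL} states that
\beq\label{eq:old}
p_{k,t}\leq\delta(c_1\varphi^t+c_2\widetilde\varphi^t)+c_3(1-\delta)^{2t}+c_4\delta+c_5\eta+c_6\teta,
\eeq
with $1-\varphi\asymp\eta$ and $1-\widetilde\varphi\asymp\teta$, under conditions that force $\eta,\teta\leq C\delta$.

\subsection{Upper Bounds}
We measure the initial state by
\[
r_w=\max_k\|w_{k,0}-w_k^o\|,\qquad r_u=\max_k\|u_{k,0}-u_k^o\|,\qquad r_\beta=\delta\max_{k,\theta}|\beta_{k,0}(\theta)|.
\]

\begin{theorem}[{\bf $\asl$ error rates}]\label{th:upper}
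Under Assumptions~\ref{as:net}--\ref{as:id}, there exist $\bar\eta,c,C>0$, depending only on the problem, such that the following holds for all agents $k$, all $\delta\in(0,1)$, all $\eta,\teta\in(0,\bar\eta]$, and all
\beq\label{eq:T}
t\geq T\triangleq C\left[\frac{\log(2+r_\beta+r_w+r_u)}{\delta}+\frac{\log^+(Cr_w)}{\eta}+\frac{\log^+(Cr_u)}{\teta}\right].
\eeq
\begin{itemize}
\item[i)] If the features have a finite moment of order $p\geq1$, then
\beq
p_{k,t}\leq\delta^{p-1}\phi(\delta),
\eeq
where the function $\phi$ depends only on the problem, and $\phi(\delta)\to0$ as $\delta\to0$.
\item[ii)] If the features are sub-Gaussian, then
\beq
p_{k,t}\leq C\exp\Big(-c\,\min\big\{\delta^{-1},(\eta\delta)^{-2/3}\big\}\Big).
\eeq
\item[iii)] If the features are sub-Gaussian, and each agent $j$ has either bounded features or $q_j^{\tr}=1$, then $p_{k,t}\leq Ce^{-c/\delta}$.
\end{itemize}
\end{theorem}
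\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{corollary}[{\bf No step-size floor}]
Under Assumptions~\ref{as:net}--\ref{as:id},
\beq
\lim_{\delta\to0}\ \sup_{\eta,\teta\leq\bar\eta}\ \limsup_{t\to\infty}p_{k,t}=0.
\eeq
If the features have finite second moment, as in~\cite{A2SL}, the supremum is $o(\delta)$.
\end{corollary}
\begin{IEEEproof}
Take $p=1$ and $p=2$ in Theorem~\ref{th:upper}.
\end{IEEEproof}

The reason is that a belief averages the models used over about $1/\delta$ instants. The iterates only need to be close enough to their targets on average to preserve the sign of $\bnet(\theta)$, and a fixed step-size achieves this. Thus, accuracy can be increased without slowing down model tracking.

The transient is also shorter. The bound \eqref{eq:old} needs $\log(1/\delta)$ time constants, in order of magnitude, to reach its steady-state level, whereas \eqref{eq:T} requires a bounded number of them. Theorem~\ref{th:upper} makes no claim for $t<T$. In that range, for a fixed initial state and small parameters, the right-hand side of \eqref{eq:old} is also bounded away from zero, because $c_1$ and $c_2$ contain geometric sums that offset the prefactor $\delta$.

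\subsection{Lower Bounds}
The remaining results involve the joint distribution across agents. Let $\bm\xi_t$ collect all the features, labels, and Bernoulli variables of the network at time $t$.

\begin{assumption}[{\bf Joint distribution}]\label{as:joint}
The $\bm\xi_t$ are iid with law $P=P^{\tr}\otimes P^{\pr}$, where the two factors govern the training and the prediction variables. Moreover, $\P[\bm\lambda^o(\theta)<0]>0$ for all $\theta\neq\theta_0$.\hfill$\square$
\end{assumption}

Dependence across agents is allowed. The last condition is automatic if the joint prediction laws under the various hypotheses have the same null sets and Assumption~\ref{as:id} holds for every choice of $\theta_0$, since $\bm\lambda^o(\theta)$ then has negative mean under $\theta$.

\begin{theorem}[{\bf Sharpness of the rates}]\label{th:lower}
Under Assumptions~\ref{as:net}--\ref{as:joint}, the following holds for all agents $k$ and all $\delta,\eta,\teta$ below a threshold that depends only on the problem.
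\begin{itemize}
\item[i)] We have $\liminf_{t\to\infty}p_{k,t}\geq e^{-C/\delta}$.
\item[ii)] Suppose that some agent $j$ has $q_j^{\tr}<1$, that its features (without the unit entry) are nondegenerate Gaussian under each hypothesis, and that its variables are independent of those of the other agents. Then
\beq
\liminf_{t\to\infty}p_{k,t}\geq\exp\Big(-C\min\big\{\delta^{-1},(\eta\delta)^{-2/3}\big\}\Big).
\eeq
\end{itemize}
The polynomial rate is also optimal:
\begin{itemize}
\item[iii)] For every $p\geq1$ and every positive function $f$ with $f(0^+)=0$, there are a problem satisfying Assumptions~\ref{as:net}--\ref{as:id} with finite $p$-th moments, and a sequence $\delta\to0$, along which $\liminf_{t\to\infty}p_{k,t}\geq\delta^{p-1}f(\delta)$ for all $\eta,\teta$ below a fixed threshold.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The exponent $2/3$ comes from a type of error that cannot occur with fixed models. A training sample of size $R$ displaces a model by about $\eta R$, and no further training sample arrives for $n$ instants. This has log probability of order $-(R^2+n)$, and it can overturn the decision when $\delta n\eta R$ exceeds a constant. The most likely choice is $n\asymp R^2\asymp(\eta\delta)^{-2/3}$.

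\subsection{Error Exponent}
A \emph{control} is a family $Q=(Q_\tau)_{\tau\leq0}$ of laws for $\bm\xi$ with finite Kullback--Leibler divergence from $P$, which is piecewise constant with finitely many pieces, and equals $P$ for all sufficiently negative $\tau$. It describes how the data behaved $|\tau|/\delta$ instants before the decision. Given $\gamma,\tgam\geq0$, set $\gamma_i=\gamma$ for the posterior learners and $\gamma_i=\tgam$ for the prior learners. Let $z_i^Q(\tau)$ be equal to $z_i^o$ for all sufficiently negative $\tau$, and solve
\beq\label{eq:ode}
\frac{dz}{d\tau}=-\gamma_iF_i(z,Q_\tau),\qquad
F_i(z,Q_\tau)\triangleq\E_{Q_\tau}\big[\bm\alpha_i\big(\rho_iz+\nabla L(z;\bm h_i,\bm\theta_i')\big)\big].
\eeq
The cost of the control and the belief ratio that it produces are
\beq
I(Q)=\int_{-\infty}^0\KL(Q_\tau\|P)\,d\tau,\qquad
B_\theta(Q)=\int_{-\infty}^0e^\tau\sum_iv_i\,(\E_{Q_\tau}\bm y_i)^\top z_i^Q(\tau)\,d\tau.
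\eeq
Letting $\Lambda_\theta(s)=\log\E e^{s\bm\lambda^o(\theta)}$, define
\beq\label{eq:Phi}
\Phi_\theta(\gamma,\tgam)=\inf\{I(Q):B_\theta(Q)\leq0\},\qquad
\Phi^o_\theta=\sup_{\sigma\geq0}\Big\{-\int_0^\sigma\frac{\Lambda_\theta(-s)}{s}\,ds\Big\},
\eeq
and let $\Phi(\gamma,\tgam)$ and $\Phi^o$ be their minima over $\theta\neq\theta_0$. The number $\Phi^o$ is the ASL exponent of~\cite{ASL,HuOpt}, evaluated for agents that know the target models.

\begin{theorem}[{\bf $\asl$ error exponent}]\label{th:exponent}
Let Assumptions~\ref{as:net}--\ref{as:joint} hold with sub-Gaussian features, and fix the initial state. Along any sequence of parameters and times such that
\beq\label{eq:regime}
\delta\to0,\qquad\frac{\max\{\eta,\teta\}}{\sqrt\delta}\to0,\qquad t\min\{\delta,\eta,\teta\}\to\infty,
\eeq
every agent satisfies
\beq\label{eq:ldp}
p_{k,t}=\exp\left\{-\frac{\Phi(\eta/\delta,\teta/\delta)+o(1)}{\delta}\right\}.
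\eeq
Moreover, for all $\gamma,\tgam\geq0$,
\beq\label{eq:Phibounds}
\max\big\{c,\ \Phi^o-C(\gamma+\tgam)\big\}\leq\Phi(\gamma,\tgam)\leq\Phi^o.
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exponent}.
\end{IEEEproof}

All agents share the same exponent, which depends on the adaptation parameters only through the ratios $\eta/\delta$ and $\teta/\delta$. These ratios need not converge or stay bounded. When they vanish, online training costs nothing in the exponent. The scale $\sqrt\delta$ in \eqref{eq:regime} cannot be enlarged: in the setting of Theorem~\ref{th:lower}-ii), the steady-state value of $\delta\log p_{k,t}$ tends to zero when $\eta/\sqrt\delta\to\infty$.

\section{Illustrative Example}\label{sec:example}
Consider two equally likely labels and independent agents with $q_k^{\pr}=1$. The feature is a scalar, equal to $+1$ under $\theta_1=\theta_0$ and to $-1$ under $\theta_2$, plus a symmetric noise with the same law at all agents. By symmetry, $u_k^o=0$ and $w_k^o=\mathrm{col}\{m,0\}$. We have $m>0$, because the derivative of the expected loss along the first coordinate is $-1/2$ at the origin. Thus $\bnet(\theta_2)=m>0$.

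Let the noise be Gaussian with variance $\sigma^2$, and let $q_k^{\tr}<1$. Then $\bm\lambda^o$ is Gaussian with mean $m$ and variance $m^2\sigma^2\|v\|^2$, so that $\Phi^o=1/(\sigma^2\|v\|^2)$. For $\eta=\teta=\delta^\kappa$, the three theorems give the following steady-state behavior as $\delta\to0$:
\beq
\log\frac1{p_{k,t}}\ \begin{cases}
\sim(\sigma^2\|v\|^2\delta)^{-1},&\kappa>1,\\
\sim\Phi(\delta^{\kappa-1},\delta^{\kappa-1})/\delta,&1/2<\kappa\leq1,\\
\asymp\delta^{-2(1+\kappa)/3},&0<\kappa\leq1/2.
\end{cases}
\eeq
For small fixed step-sizes, the order is $\delta^{-2/3}$. By comparison, \eqref{eq:old} guarantees $\log(1/p_{k,t})\geq\log(1/\delta)-C$ for $\kappa>1$, and does not apply for $\kappa<1$.

\section{Conclusion}
We obtained sharp rates for the error probability of $\asl$. Consistency requires only the belief parameter $\delta$ to vanish. For sub-Gaussian data, the exponential accuracy of ASL persists for step-sizes up to order $\sqrt\delta$, and can fail beyond that order. We have not optimized the constants, and the exponent $\Phi$ is given in variational form. The exact exponent for step-sizes of order $\sqrt\delta$ or larger remains open.

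\appendices

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{Useful results on weighted sums}
We use Rosenthal's inequalities~\cite{Rosenthal}, \cite[Th.~2.12]{HallHeyde}:
\begin{align}
\E\Big|\sum_nX_n\Big|^r&\leq C_r\,\E\Big(\sum_n\E[X_n^2|\mathcal H_{n-1}]\Big)^{r/2}+C_r\sum_n\E|X_n|^r,\label{eq:ros1}\\
\E\Big(\sum_nX_n\Big)^r&\leq C_r\Big(\sum_n\E X_n\Big)^r+C_r\sum_n\E X_n^r.\label{eq:ros2}
\end{align}
The first holds for $r\geq2$ and martingale differences relative to a filtration $\mathcal H_n$. The second holds for $r\geq1$ and independent nonnegative variables.

\begin{lemma}[{\bf Weighted sums}]\label{lem:sums}
Let $b=(b_n)$ be a deterministic, nonnegative, summable sequence, and let $\epsilon>0$. The constants below may depend on $\epsilon$, but not on $b$.

a) If $W_n\geq0$ are iid with a finite exponential moment, then, for all $x\geq0$,
\[
\P\Big[\sum_nb_nW_n>(\E W_1+\epsilon)\|b\|_1+Cx\|b\|_\infty\Big]\leq e^{-x}.
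\]
Next, let $D_n$ be martingale differences with $|D_n|\leq Y_n$, where $Y_n$ is $\mathcal H_n$-measurable, independent of $\mathcal H_{n-1}$, and distributed as $Y$.

b) If $Y$ is sub-Gaussian, then $\P[\sum_nb_nD_n>\epsilon]\leq\exp(-c/\|b\|_2^2)$.

c) If $\E Y^p<\infty$ with $p\geq1$, then
\[
\P\Big[\sum_nb_nD_n>\epsilon\Big]\leq C\|b\|_p^p\,\psi(\|b\|_\infty)+C\,\mathbb I[p\geq2]\min\{1,\|b\|_2^{2p}\},
\]
where $\psi$ is bounded and nondecreasing, depends only on $p$ and the law of $Y$, and $\psi(0^+)=0$.
\end{lemma}
\begin{IEEEproof}
a) There is $u_0>0$ such that $\log\E e^{uW_1}\leq u(\E W_1+\epsilon)$ on $[0,u_0]$. Apply Chernoff's bound with parameter $u_0/\|b\|_\infty$.

b) Since $D_n$ is conditionally centered and dominated by $Y_n$, we have $\E[e^{uD_n}|\mathcal H_{n-1}]\leq e^{Cu^2}$ for all $u$. Apply Chernoff's bound.

c) Set $r=2$ if $p<2$, and $r=2p$ otherwise. Let $\psi(u)=\E[Y^p\min\{1,(uY)^{r-p}\}]$. Split $D_n$ according to whether $b_nY_n>1$ or $b_nY_n\leq1$, and center both parts conditionally. The weighted sum of the first parts has absolute mean at most
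\[
2\sum_n\E[b_nY;\,b_nY>1]\leq2\|b\|_p^p\,\psi(\|b\|_\infty).
\]
For the second parts, note that $\sum_n\E[(b_nY)^r;\,b_nY\leq1]\leq\|b\|_p^p\psi(\|b\|_\infty)$. If $p<2$, this bounds the variance of their weighted sum. If $p\geq2$, then \eqref{eq:ros1} bounds its $r$-th moment by $C\|b\|_2^{2p}+C\|b\|_p^p\psi(\|b\|_\infty)$. Markov's inequality gives the claim, where the minimum can be inserted because a probability is at most $1$.
\end{IEEEproof}

\subsection{Useful results on the SGD recursions}
Consider one learner and drop the index $i$. Write $g_s(z)=\nabla L(z;h_s,\theta'_s)$. Its block $\vartheta$ equals $(\pi(\vartheta)-\mathbb I[\theta_s'=\vartheta])h_s$, where $\pi$ is the softmax probability vector. The loss is convex and nonnegative, and equals $\log H$ at $z=0$. Therefore,
\beq\label{eq:loss}
\|g_s(z)\|\leq\sqrt2\|h_s\|,\qquad(z-z')^\top[g_s(z)-g_s(z')]\geq0,\qquad z^\top g_s(z)\geq-\log H.
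\eeq
Also, $g_s$ is $\|h_s\|^2$-Lipschitz. Since $\rho z^o=-\E g_s(z^o)$, we have $\|z^o\|\leq\sqrt2\,\E\|h\|/\rho$. Define
\[
a=\eta\rho,\qquad e_s=z_s-z^o,\qquad\Pi_{l,s}=\prod_{n=l+1}^s(1-a\alpha_n),\qquad N_s=\frac{\sqrt2}{\rho}\big(\|h_s\|+\E\|h\|\big).
\]
We always take $a\leq1$ and $\eta\leq1$. Note that $\sum_{l=1}^sa\alpha_l\Pi_{l,s}=1-\Pi_{0,s}$. Let $\mathcal G_s$ be generated by the entire sequences $(\alpha_n)$ and $(y_n)$ of the learner, together with its training pairs at times $1,\ldots,s$.

\begin{lemma}[{\bf Pathwise bounds}]\label{lem:sgd}
For every realization of the data,
\beq\label{eq:energy}
\|z_s\|^2\leq\Pi_{0,s}\|z_0\|^2+\frac{2\log H}{\rho}+Z_s,\qquad Z_s\triangleq2\eta^2\sum_{l=1}^s\alpha_l\Pi_{l,s}\|h_l\|^2.
\eeq
Moreover, for every $\epsilon>0$ there is $\eta_\epsilon>0$ such that, for $\eta\leq\eta_\epsilon$,
\beq\label{eq:lyap}
\|e_s\|\leq\Pi_{0,s}\|e_0\|+2\epsilon+M_s,\qquad M_s\triangleq\sum_{l=1}^sa\alpha_l\Pi_{l,s}D_l,
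\eeq
where the $D_l$ are martingale differences relative to $\mathcal G_l$, with $|D_l|\leq N_l+\E N$. In particular,
\beq\label{eq:mean}
\E\|e_s\|\leq(1-aq)^s\|e_0\|+2\epsilon.
\eeq
\end{lemma}
\begin{IEEEproof}
If $\alpha_s=1$, then $z_s=(1-a)z_{s-1}-\eta g_s(z_{s-1})$. Squaring and using \eqref{eq:loss} gives
\[
\|z_s\|^2\leq(1-a)\|z_{s-1}\|^2+2\eta\log H+2\eta^2\|h_s\|^2.
\]
Iterating yields \eqref{eq:energy}.

Next, let $V(x)=(\epsilon^2+\|x\|^2)^{1/2}$. This function is convex and $1$-Lipschitz, and its Hessian has norm at most $1/\epsilon$. Hence
\beq\label{eq:taylor}
V(x+x')\leq V(x)+\nabla V(x)^\top x'+\min\{2\|x'\|,\|x'\|^2/(2\epsilon)\}.
\eeq
Set $\chi_s=z^o+g_s(z_{s-1})/\rho$. Then $\|\chi_s\|\leq N_s$, and $e_s=(1-a)e_{s-1}-a\chi_s$ when $\alpha_s=1$. The variable
\[
U_s=\frac1a\Big[V\big((1-a)e_{s-1}-a\chi_s\big)-V\big((1-a)e_{s-1}\big)\Big]
\]
satisfies $|U_s|\leq N_s$. The monotonicity in \eqref{eq:loss} gives $e_{s-1}^\top\E[\chi_s|\mathcal G_{s-1}]\geq0$, and $\nabla V((1-a)e_{s-1})$ is a nonnegative multiple of $e_{s-1}$. Thus, by \eqref{eq:taylor},
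\[
\E[U_s|\mathcal G_{s-1}]\leq\E\min\{2N,aN^2/(2\epsilon)\}\leq\epsilon,
\]
where the last step holds for small $\eta$ by dominated convergence. Let $D_s=U_s-\E[U_s|\mathcal G_{s-1}]$. By convexity, $V((1-a)x)\leq(1-a)V(x)+a\epsilon$, so that
\[
V(e_s)\leq(1-a\alpha_s)V(e_{s-1})+a\alpha_s(2\epsilon+D_s).
\]
Iterating and using $\|x\|\leq V(x)\leq\|x\|+\epsilon$ gives \eqref{eq:lyap}. Finally, $\E M_s=0$ because the weights are $\mathcal G_0$-measurable.
\end{IEEEproof}

\subsection{Reduction to a single sum}
By the union bound, it suffices to consider one $\theta\neq\theta_0$. We may assume that $\delta$ is below a constant, since otherwise the claims hold by enlarging $C$ and $\phi$. From \eqref{eq:unfold} and \eqref{eq:mix},
\beq\label{eq:reduce}
\delta\beta_{k,t}\geq\bnet-(r_\beta+C)(1-\delta)^t-C\delta-\sum_i(S_i+S_i')\geq\frac{\bnet}{2}-\sum_i(S_i+S_i')
\eeq
for $t\geq T$, where
\[
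S_i=\sum_{s=1}^t\omega_sA_{i,s}(\E y_i-y_{i,s})^\top z_i^o,\qquad S_i'=\sum_{s=1}^t\omega_s\|y_{i,s}\|\,\|e_{i,s}\|.
\]
Fix $\epsilon>0$ such that $\epsilon\sum_i(7+6\E\|y_i\|)<\bnet/2$, and take $\bar\eta\leq\eta_\epsilon$ for all learners. Call an event \emph{negligible} if its probability obeys the bound being proved. It suffices to show that each learner satisfies
\beq\label{eq:goal}
S\leq\epsilon,\qquad S'\leq(6+6\E\|y\|)\epsilon
\eeq
outside a negligible event. We drop the index $i$ again.

Let $\bar\omega_s=\delta(1-\delta/2)^{t-s}\geq\omega_s$. These weights are at most $\delta$ and add up to at most $2$. By Lemma~\ref{lem:sums}-b) or c), the events $S>\epsilon$ and $\sum_s\bar\omega_s\|y_s\|>2\E\|y\|+1$ are negligible.

Combining \eqref{eq:energy} and \eqref{eq:lyap}, with $C_1=2\|z^o\|+\sqrt{2\log H/\rho}$, gives
\beq
\|e_s\|\leq\sqrt{\Pi_{0,s}}\,\|e_0\|+2\epsilon+\min\{M_s,\,C_1+\sqrt{Z_s}\}.
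\eeq
By Chernoff's bound, at least $qt/4$ updates occur up to time $\lceil t/2\rceil$, except with probability $e^{-qt/16}\leq e^{-c/\delta}$. In that case $\sqrt{\Pi_{0,s}}\leq e^{-aqt/8}$ for $s\geq t/2$. For $s<t/2$ we have $\omega_s\leq\bar\omega_se^{-\delta t/4}$. Thus \eqref{eq:T} ensures that $\omega_s\sqrt{\Pi_{0,s}}\|e_0\|\leq\epsilon\bar\omega_s$ for all $s$. Outside a negligible event we obtain
\beq
S'\leq3\epsilon(2\E\|y\|+1)+X,\qquad X\triangleq\sum_{s=1}^t\omega_s\|y_s\|\min\{M_s,\,C_1+\sqrt{Z_s}\}.
\eeq
To get \eqref{eq:goal}, it remains to show that the event $X>3\epsilon$ is negligible.

We group the terms of $X$ between consecutive updates. Extend the iid sequences to times $s\leq0$, and include the added $\alpha_s$ and $y_s$ in $\mathcal G_0$. Let $t_0=t+1$, and let $t_1>t_2>\cdots$ be the times $s\leq t$ with $\alpha_s=1$, of which $\nu$ are positive. Define
\[
\Gamma_n=\sum_{t_n\leq s<t_{n-1}}\|y_s\|,\qquad\Omega_n=\sum_{t_n\leq s<t_{n-1}}\omega_s\|y_s\|,\qquad\delta_n=\delta(1-\delta)^{n-1}.
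\]
Since $t-s\geq n-1$ in the $n$-th block, $\Omega_n\leq\delta_n\Gamma_n$. The $\Gamma_n$ are iid, each being the sum of an independent geometric number of copies of $\|y\|$. Hence they have a finite $p$-th moment, or a finite exponential moment, whenever $\|y\|$ does. Their law does not depend on $\delta,\eta,t$. The processes $M_s$ and $Z_s$ are constant on each block and vanish before the first update, so that
\beq\label{eq:Xblocks}
X=\sum_{n\leq\nu}\Omega_n\min\{M_{t_n},\,C_1+\sqrt{Z_{t_n}}\}.
\eeq
For any nonnegative sequence $b$, exchanging sums gives
\beq\label{eq:kernel}
\sum_{n\leq\nu}b_nM_{t_n}=\sum_{m\leq\nu}(\mathcal Kb)_mD_{t_m},\qquad(\mathcal Kb)_m\triangleq\sum_{n=1}^ma(1-a)^{m-n}b_n.
\eeq
The operator $\mathcal K$ is a convolution with a probability mass function. Therefore, \emph{whatever the step-size},
\beq\label{eq:young}
\|\mathcal Kb\|_r\leq\|b\|_r\qquad\text{for all }r\in[1,\infty].
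\eeq

\subsection{Proof of part i)}
We have $X\leq\sum_{n\leq\nu}\Omega_nM_{t_n}$. Let $b_n=\delta_n\Gamma_n$. Applying Lemma~\ref{lem:sums}-c) conditionally on $\mathcal G_0$, together with \eqref{eq:kernel} and \eqref{eq:young}, gives
\beq\label{eq:twoterms}
\P[X>\epsilon]\leq C\delta^{p-1}\E\Big[\psi(\|b\|_\infty)\sum_n\delta_n\Gamma_n^p\Big]+C\,\mathbb I[p\geq2]\,\E\min\{1,\|b\|_2^{2p}\}.
\eeq
The right-hand side depends only on $\delta$ and the problem. The variables $\sum_n\delta_n\Gamma_n^p$ are uniformly integrable in $\delta$, being convex combinations of identically distributed integrable variables. For every $u>0$,
\[
\P[\|b\|_\infty>u]\leq\sum_n\P[\Gamma_1>u/\delta_n]\leq u^{-1}\E[\Gamma_1;\,\Gamma_1>u/\delta]\to0
\]
as $\delta\to0$. Hence the first term in \eqref{eq:twoterms} is $o(\delta^{p-1})$. For $p\geq2$, we separate the event that some $b_n>1$ and apply \eqref{eq:ros2} to the variables $b_n^2\,\mathbb I[b_n\leq1]$:
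\begin{align*}
\E\min\{1,\|b\|_2^{2p}\}&\leq C(\delta\,\E\Gamma_1^2)^p+C\sum_n\E\min\{1,b_n^{2p}\}\\
&\leq C\delta^p+C\delta^{p-1}\E\big[\Gamma_1^p\min\{1,(\delta\Gamma_1)^p\}\big]=o(\delta^{p-1}).
\end{align*}
This proves part i).

\subsection{Proof of parts ii) and iii)}
Choose $\ell$ such that $C_1\E(\Gamma_1-\ell)_+\leq\epsilon/3$, and set $\Omega_n'=\min\{\Omega_n,\ell\delta_n\}$. Then $\Omega_n-\Omega'_n\leq\delta_n(\Gamma_n-\ell)_+$. Moreover,
\[
Z_{t_n}\leq\bar Z_n\triangleq2\eta^2\sum_{m\geq n}(1-a)^{m-n}\|h_{t_m}\|^2,
\]
where the variables $\|h_{t_m}\|^2$ are iid, independent of $\mathcal G_0$, and have a finite exponential moment. From \eqref{eq:Xblocks},
\beq
X\leq\underbrace{\sum_{n\leq\nu}\Omega_n'M_{t_n}}_{X_1}+\underbrace{C_1\sum_n\delta_n(\Gamma_n-\ell)_+}_{X_2}+\underbrace{\sum_n\delta_n\Gamma_n\sqrt{\bar Z_n}}_{X_3}.
\eeq
Since $\|\mathcal K\Omega'\|_2^2\leq\ell^2\delta$, Lemma~\ref{lem:sums}-b), applied conditionally on $\mathcal G_0$, gives $\P[X_1>\epsilon]\leq e^{-c/\delta}$. Lemma~\ref{lem:sums}-a), with tolerance $\epsilon/(3C_1)$ and $x=c/\delta$, gives $\P[X_2>\epsilon]\leq e^{-c/\delta}$.

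We turn to $X_3$. The sum $\sum_n\delta_n\bar Z_n$ equals $2\eta/\rho$ times a combination of the $\|h_{t_m}\|^2$ whose weights are obtained by applying $\mathcal K$ to $(\delta_n)$. By \eqref{eq:young} and Lemma~\ref{lem:sums}-a), except with probability $e^{-1/\delta}$,
\beq\label{eq:Zavg}
\sum_n\delta_n\bar Z_n\leq C\eta.
\eeq

\emph{Bounded $h$.} This case includes every prior learner. Here $\bar Z_n\leq C\eta$, while $\sum_n\delta_n\Gamma_n\leq C$ except with probability $e^{-1/\delta}$, by Lemma~\ref{lem:sums}-a). Then $X_3\leq C\sqrt\eta$.

\emph{The case $q=1$.} Here $\Gamma_n$ is sub-Gaussian, so that $\sum_n\delta_n\Gamma_n^2\leq C$ except with probability $e^{-1/\delta}$. The Cauchy--Schwarz inequality and \eqref{eq:Zavg} give $X_3\leq C\sqrt\eta$.

In both cases $X_3\leq\epsilon$ if $\bar\eta$ is small enough, which proves part iii).

\emph{General case.} Let $x\geq0$. By Lemma~\ref{lem:sums}-a) and the union bound, except with probability $\sum_n\delta_ne^{-x}=e^{-x}$,
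\[
\bar Z_n\leq C\eta+C\eta^2\big(x+\log(1/\delta_n)\big)\qquad\text{for all }n.
\]
Set now $b_n=\delta_n\sqrt{\bar Z_n}$. Since $u^2\log(e/u)$ increases on $(0,1]$, on this event
\[
\|b\|_\infty\leq C\delta\Big(\sqrt\eta+\eta\sqrt x+\eta\sqrt{\log(e/\delta)}\Big).
\]
Also, \eqref{eq:Zavg} implies $\|b\|_1\leq C\sqrt\eta$. The sequence $b$ is independent of $(\Gamma_n)$, so we can apply Lemma~\ref{lem:sums}-a) to $X_3=\sum_nb_n\Gamma_n$ conditionally on $b$. Except with probability $2e^{-x}+e^{-1/\delta}$,
\beq
X_3\leq C\sqrt\eta+Cx\delta\Big(\sqrt\eta+\eta\sqrt x+\eta\sqrt{\log(e/\delta)}\Big).
\eeq
Take $x=c_0\min\{\delta^{-1},(\eta\delta)^{-2/3}\}$ with $c_0\leq1$. Then $x\delta\leq1$, $x^{3/2}\eta\delta\leq c_0$, and $x\eta\delta\leq c_0\delta^{1/3}$. Hence $X_3\leq C(\sqrt\eta+c_0)$, with $C$ independent of $c_0$. This is at most $\epsilon$ for small $\bar\eta$ and $c_0$, which proves part ii).

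\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Fix $\theta\neq\theta_0$, and let $\lambda_{j,s}$ be the sum of $y_{i,s}^\top z_{i,s}$ over the two learners of agent $j$. Throughout, $t$ is large enough for the contributions of the initial state in \eqref{eq:unfold} and \eqref{eq:mean} to be as small as needed.

\subsection{Proof of part i)}
Choose $b>0$ with $\pi_0\triangleq\P[\lambda^o\leq-b]>0$. Let $n=\lceil S/\delta\rceil$ with $S\geq1$, and let $\mathcal A$ be the event that $\lambda_s^o\leq-b$ for all $s\in(t-n,t]$. It has probability $\pi_0^n$, and it implies $\sum_{s>t-n}\omega_s\lambda_s^o\leq-b/2$.

Given $\mathcal A$, the training data keep their law and remain independent of the prediction data, and $\E[\|y_{i,s}\|\,|\,\mathcal A]\leq\E\|y_i\|/\pi_0$. For step-sizes below $\eta_\epsilon$, relations \eqref{eq:unfold}, \eqref{eq:mix}, and \eqref{eq:mean} give
\[
\E\Big[\Big|\delta\beta_{k,t}-\sum_{s>t-n}\omega_s\lambda_s^o\Big|\ \Big|\ \mathcal A\Big]\leq C(\epsilon+\delta+e^{-S}),
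\]
with $C$ independent of $\epsilon$ and $S$. Choose $\epsilon$, $S$, and the threshold on $\delta$ so that the right-hand side is at most $b/4$. Markov's inequality yields $p_{k,t}\geq\pi_0^n/2\geq e^{-C/\delta}$.

\subsection{Proof of part ii)}
By part i), we may assume $(\eta\delta)^{-2/3}\leq1/\delta$. For a large constant $\ell$ chosen below, set
\[
n=\lceil(\eta\delta)^{-2/3}\rceil,\qquad s_0=t-n,\qquad R=\frac{\ell}{\eta\delta n}.
\]
Then $\delta^{-2/3}\leq n\leq2/\delta$, $R\leq\ell\sqrt n$, and $\eta R\geq\ell/2$. We impose three events in sequence.

\emph{Typical background.} Add up $\|w_{j,s_0-1}\|$, $\|u_{j,s_0-1}\|$, and the absolute values of all terms in \eqref{eq:unfold} except those of agent $j$ with $s\geq s_0$. By \eqref{eq:mean}, this sum has mean at most $C$. Hence it is at most a constant $C_2$ with probability at least $1/2$. This event is independent of the variables of agent $j$ at times $s\geq s_0$.

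\emph{One large training sample.} Let $\Delta_s=w_{j,s}(\theta_0)-w_{j,s}(\theta)$. If $\alpha^{\tr}_{j,s_0}=1$, then
\[
\Delta_{s_0}=(1-\eta\rho)\Delta_{s_0-1}+\eta\,\kappa\,x'_{j,s_0},
\]
for a scalar $\kappa$ with $|\kappa|\leq2$. For a given feature and a given past, the values of $\kappa$ produced by the labels $\theta_0$ and $\theta$ differ by at least $1$. Thus one of these labels gives $|\kappa|\geq1/2$. We require that an update occurs, that the Gaussian part of the feature has norm at least $R$, and that $|\kappa|\geq1/2$. Integrating the smaller of the two Gaussian densities over a unit ball centered at distance $R+1$ from the origin, we see that the conditional probability is at least $c\,e^{-C(R+2)^2}$.

Let $\Delta'$ be $\Delta_{s_0}$ without its last entry. We now have $\|\Delta'\|\geq\eta R/2-2C_2$. The last entry of $\Delta_{s_0}$ and the number $u_{j,s_0}(\theta_0)-u_{j,s_0}(\theta)$ are both bounded by $2C_2+2$ in absolute value.

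\emph{A pause in training.} We require $\alpha^{\tr}_{j,s}=0$ for $s_0<s\leq t$. For $s_0\leq s\leq t$, we also require that $\alpha^{\pr}_{j,s}=1$ and that the Gaussian part of $x_{j,s}$ has inner product at most $-\|\Delta'\|$ with $\Delta'$. Since $q_j^{\tr}<1$ and the Gaussian law is nondegenerate, the conditional probability is at least $c^{n+1}$, uniformly in $\Delta'$.

On the intersection of the three events, for $s_0\leq s\leq t$ and large $\ell$,
\[
\lambda_{j,s}\leq-\eta R/2+6C_2+4\leq-\eta R/4.
\]
The total weight of these terms in \eqref{eq:unfold} is at least $\delta(1-\delta)^n(nv_j-C)\geq c\,\delta n$ for small $\delta$. Hence $\delta\beta_{k,t}\leq C_2-c\ell/4$, which is negative for large $\ell$. Since $R^2\leq\ell^2n$, the intersection has probability at least $e^{-Cn}$.

\subsection{Proof of part iii)}
Take the model in the first paragraph of Sec.~\ref{sec:example}, with $K=1$, $q^{\tr}_1=1$, and an integrable noise. Denote by $n_s$ the noise in the prediction sample at time $s$. Let $\delta\leq1/2$, and let $\mathcal W$ consist of the last $\lceil1/\delta\rceil$ instants up to $t$, on which $\omega_s\geq\delta/4$. For $s\in\mathcal W$, let $\mathcal A_s$ be the event that
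\[
\|w_{1,s}-w_1^o\|+|u_{1,s}|\leq\frac m2,\qquad|\delta\beta_{1,t}-\omega_s\lambda_{1,s}|\leq C_3,\qquad n_{s'}\geq-\frac\ell\delta\ \ \text{for all }s'\in\mathcal W\setminus\{s\}.
\]
It is independent of $n_s$. By \eqref{eq:mean} and Markov's inequality, $\P[\mathcal A_s]\geq1/2$ for small step-sizes and large constants $C_3,\ell$, none of which depend on $\delta$.

On $\mathcal A_s\cap\{n_s<-\ell/\delta\}$ we have $\lambda_{1,s}\leq(m/2)(2-\ell/\delta)$. Hence $\delta\beta_{1,t}\leq C_3-m(\ell-1)/8<0$ for large $\ell$. These events are disjoint for distinct $s$, so that
\beq\label{eq:jump}
\liminf_{t\to\infty}p_{1,t}\geq\frac1{2\delta}\,\P[n_1<-\ell/\delta].
\eeq
Choose a strictly decreasing sequence $\delta^{(l)}\to0$, $l\geq1$, with $\delta^{(l)}\leq1/2$ and $f(\delta^{(l)})\leq2^{-l-2}$. Let the noise take each of the values $\pm l/\delta^{(l)}$ with probability $2^{-l-1}(\delta^{(l)})^p$, and the value $0$ otherwise. Its $p$-th absolute moment is $\sum_l2^{-l}l^p<\infty$. For $\delta=\delta^{(l)}$ with $l>\ell$, the right-hand side of \eqref{eq:jump} is at least $2^{-l-2}\delta^{p-1}\geq\delta^{p-1}f(\delta)$.

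\section{Proof of Theorem~\ref{th:exponent}}\label{app:exponent}
The probability $p_{k,t}$ lies between $\max_{\theta\neq\theta_0}\P[\beta_{k,t}(\theta)\leq0]$ and $H$ times this maximum. It is therefore enough to prove the claims for a fixed $\theta$, with $\Phi_\theta$ and $\Phi_\theta^o$. We write $B=B_\theta$ and $\Lambda=\Lambda_\theta$. No constant in this appendix depends on $\gamma$ or $\tgam$.

\subsection{Useful results on controls}
We use the entropy inequality~\cite{DupuisEllis}, valid for any two laws:
\beq\label{eq:dv}
\E_{P'}f\leq\KL(P'\|P)+\log\E_Pe^f.
\eeq
Let $R\geq1$ be the sum of the norms of all the features in $\xi$, which is sub-Gaussian. If $d=\KL(P'\|P)$, then
\beq\label{eq:ent}
\E_{P'}R^2\leq C(1+d),\qquad\E_{P'}\alpha_i\geq\frac{q_i}2-d,\qquad\|\E_{P'}f-\E_Pf\|\leq C\sqrt d\ \ \text{if }\|f\|\leq R.
\eeq
These bounds follow by applying \eqref{eq:dv} to $cR^2$, to $-\alpha_i$, and to $u^\top(f-\E_Pf)$, and optimizing over the vector $u$ in the last case.

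By \eqref{eq:loss} and \eqref{eq:ent}, the field $F_i(\cdot,Q_\tau)$ is Lipschitz, so \eqref{eq:ode} is well posed. Moreover,
\begin{align}
(z-z')^\top[F_i(z,Q_\tau)-F_i(z',Q_\tau)]&\geq\rho_i\,(\E_{Q_\tau}\alpha_i)\,\|z-z'\|^2,\label{eq:mono}\\
z^\top F_i(z,Q_\tau)&\geq(\E_{Q_\tau}\alpha_i)\,(\rho_i\|z\|^2-\log H).\label{eq:ball}
\end{align}
By \eqref{eq:ball}, the norm of a solution never exceeds the larger of its initial value and $\sqrt{\log H/\rho_i}$. In particular, $\|z_i^Q\|\leq C$.

Let $d(\tau)=\KL(Q_\tau\|P)$. Let $d^{\tr}(\tau)$ and $d^{\pr}(\tau)$ be the divergences of the two marginals of $Q_\tau$ from $P^{\tr}$ and $P^{\pr}$, and let $I^{\tr},I^{\pr}$ be their integrals. Replacing $Q_\tau$ by the product of its marginals leaves $B$ unchanged and turns the cost into $I^{\tr}+I^{\pr}\leq I$.

Set $e_i(\tau)=z_i^Q(\tau)-z_i^o$. Since $F_i(z_i^o,P)=0$, for $\gamma_i>0$ relations \eqref{eq:ent} and \eqref{eq:mono} give
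\[
\frac1{2\gamma_i}\frac{d}{d\tau}\|e_i\|^2\leq-\rho_iq_i\|e_i\|^2+C\|e_i\|\sqrt{d^{\tr}(\tau)}\leq-\frac{\rho_iq_i}2\|e_i\|^2+Cd^{\tr}(\tau).
\]
Integrating, we obtain the following bounds, which are trivial for $\gamma_i=0$:
\beq\label{eq:odeerr}
\int_{-\infty}^0\|e_i\|^2d\tau\leq CI^{\tr},\qquad\sup_{\tau\leq0}\|e_i(\tau)\|^2\leq C\gamma_iI^{\tr}.
\eeq

\subsection{Proof of bound~\eqref{eq:Phibounds}}
The function $\Lambda(-s)$ is convex and finite, and vanishes at $s=0$ with slope $-\bnet<0$. By Assumption~\ref{as:joint}, it diverges as $s\to\infty$. It therefore has a unique positive root $\sigma^*$, at which the supremum in \eqref{eq:Phi} is attained.

For $\sigma>\sigma^*$, consider the laws $dQ_\tau/dP\propto\exp(-\sigma e^\tau\lambda^o)$. They do not alter the training data, so $z_i^Q=z_i^o$. Direct integration gives
\[
B(Q)=-\frac{\Lambda(-\sigma)}{\sigma}<0,\qquad I(Q)=\Lambda(-\sigma)-\int_0^\sigma\frac{\Lambda(-s)}s\,ds.
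\]
Approximating $\sigma e^\tau$ from below by nonnegative step functions with bounded support produces controls whose $B$ and $I$ converge to these values, by dominated convergence. Letting $\sigma\downarrow\sigma^*$ gives $\Phi_\theta\leq\Phi_\theta^o$.

For the lower bounds, consider a control with $B(Q)\leq0$ and $I(Q)\leq\Phi_\theta^o+1$. Let $B^o=\int_{-\infty}^0e^\tau\E_{Q_\tau}\lambda^o\,d\tau$. The Cauchy--Schwarz inequality, \eqref{eq:ent}, and \eqref{eq:odeerr} give
\beq\label{eq:Bo}
\bnet-C\sqrt I\leq B^o\leq B^o-B(Q)\leq C\sqrt{\min\{1,\gamma+\tgam\}\,I^{\tr}}.
\eeq
Hence $I\geq c$. Next, apply \eqref{eq:dv} to the prediction marginal with $f=-\sigma^*e^\tau\lambda^o$, and integrate over $\tau$. This yields $I^{\pr}\geq\Phi_\theta^o-\sigma^*B^o$. By \eqref{eq:Bo},
\[
I\geq\Phi^o_\theta+I^{\tr}-C\sqrt{(\gamma+\tgam)I^{\tr}}\geq\Phi_\theta^o-C(\gamma+\tgam).
\]

\subsection{Useful intermediate results}
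\begin{lemma}[{\bf Perturbation of a control}]\label{lem:pert}
There exist $c_*,C_*>0$ such that, for every control with $I(Q)\leq\Phi_\theta^o+1$ and every $\sigma\in(0,1]$, some control $Q'$ satisfies $B(Q')\leq B(Q)-c_*\sigma$ and $I(Q')\leq I(Q)+C_*\sigma$.
\end{lemma}
\begin{IEEEproof}
We may assume that each $Q_\tau$ is the product of its two marginals. Let $P^-$ be the law $P^{\pr}$ conditioned on $\lambda^o<0$. By \eqref{eq:odeerr}, for every integer $S\geq1$ there is an interval $\mathcal U=(-l-1,-l]$, with $0\leq l<S$, such that
\[
\int_{\mathcal U}\Big(d(\tau)+\sum_i\|e_i(\tau)\|^2\Big)d\tau\leq\frac CS.
\]
On $\mathcal U$, replace the prediction marginal $Q_\tau^{\pr}$ by $(1-\sigma)Q_\tau^{\pr}+\sigma P^-$. By convexity, the cost grows by at most $\sigma\KL(P^-\|P^{\pr})$, and this divergence is finite. The paths $z_i^Q$ do not change. Using $\E_{P^-}\lambda^o<0$ and \eqref{eq:ent},
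\begin{align*}
B(Q')-B(Q)&=\sigma\int_{\mathcal U}e^\tau\sum_iv_i(\E_{P^-}y_i-\E_{Q_\tau}y_i)^\top z_i^Q\,d\tau\\
&\leq\sigma\int_{\mathcal U}e^\tau\Big(-\bnet+C\sqrt{d(\tau)}+C\sum_i\|e_i\|\Big)d\tau
\leq\sigma e^{-l}\Big(-\frac{\bnet}2+\frac C{\sqrt S}\Big).
\end{align*}
For a large constant $S$, this is at most $-\sigma e^{-S}\bnet/4$.
\end{IEEEproof}

We now link the controls to the algorithm, with $\gamma_i=\eta_i/\delta$. Let $\tau_s=-\delta(t-s)$, let $\mathcal J_s=(\tau_{s-1},\tau_s]$, and let $\mathcal F_s$ be generated by $\xi_1,\ldots,\xi_s$. We say that a law $\Q$ of $(\xi_1,\ldots,\xi_t)$ \emph{realizes} a random control $Q$ if, for $s=1,\ldots,t$:
\begin{itemize}
\item the family $(Q_\tau)_{\tau\leq\tau_s}$ is $\mathcal F_{s-1}$-measurable;
\item under $\Q$, the law of $\xi_s$ given $\mathcal F_{s-1}$ is $\bar Q_s=\delta^{-1}\int_{\mathcal J_s}Q_\tau\,d\tau$.
\end{itemize}
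Let $d_s=\delta^{-1}\int_{\mathcal J_s}d(\tau)\,d\tau$. Convexity gives $\KL(\bar Q_s\|P)\leq d_s$, and the chain rule gives
\beq\label{eq:chain}
\delta\,\KL(\Q\|\P)\leq\delta\sum_{s=1}^t\E_\Q d_s\leq\E_\Q I(Q).
\eeq
Equality holds throughout if $Q_\tau$ is constant on each $\mathcal J_s$ and equals $P$ for $\tau\leq\tau_0$.

\begin{lemma}[{\bf Beliefs under a change of measure}]\label{lem:fluid}
Along a sequence satisfying \eqref{eq:regime}, let $\Q$ realize $Q$, with $\E_\Q I(Q)\leq C_0$ for a fixed $C_0$. Then $\delta\beta_{k,t}(\theta)-B(Q)\to0$ in $\Q$-probability.
\end{lemma}
\begin{IEEEproof}
Here the constants may also depend on $C_0$ and on the fixed initial state. We treat one learner and drop the index $i$.

\emph{Step 1: second moments.} In \eqref{eq:energy}, the weights $\alpha_l\Pi_{l,s}$ are at most $1$ and add up to at most $1/a$. Conditioning on the $\alpha_l$, we get $\log\E_\P\exp(cZ_s/\eta^2)\leq C/\eta$. By \eqref{eq:dv} and \eqref{eq:chain}, $\E_\Q Z_s\leq C(\eta+\eta^2/\delta)$. Hence
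\beq\label{eq:second}
\max_{s\leq t}\E_\Q\|z_s\|^2\leq C.
\eeq

\emph{Step 2: comparison with the differential equation.} Fix $S\geq1$, and set
\[
s_1=t-\lceil S/\delta\rceil,\qquad s_0=s_1-\lceil S/\min\{\delta,\eta\}\rceil.
\]
By \eqref{eq:regime}, eventually $s_0\geq0$. Let $\widehat z$ solve \eqref{eq:ode} from $\widehat z(\tau_{s_0})=z_{s_0}$, and write $\widehat z_s=\widehat z(\tau_s)$. Then $\|\widehat z\|\leq\|z_{s_0}\|+C$, and $\widehat z_s$ is $\mathcal F_{s-1}$-measurable for $s>s_0$. Write $z_s=z_{s-1}-\eta G_s$, so that $\E_\Q[G_s|\mathcal F_{s-1}]=F(z_{s-1},\bar Q_s)$. Let $m_s^2=C(1+\|z_{s_0}\|^2+\|z_{s-1}\|^2+d_s)$. By \eqref{eq:ent}, Jensen's inequality, and $\gamma\delta=\eta$,
\[
\E_\Q[\|G_s\|^2|\mathcal F_{s-1}]\leq m_s^2,\qquad\gamma\int_{\mathcal J_s}\|F(z_{s-1},Q_\tau)\|d\tau\leq\eta m_s,\qquad\sup_{\tau\in\mathcal J_s}\|\widehat z(\tau)-\widehat z_s\|\leq\eta m_s.
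\]
Using \eqref{eq:mono} in the second line, we obtain
\begin{align*}
\|z_{s-1}-\widehat z_s\|^2-\|z_{s-1}-\widehat z_{s-1}\|^2&=2\gamma\int_{\mathcal J_s}(z_{s-1}-\widehat z(\tau))^\top F(\widehat z(\tau),Q_\tau)\,d\tau\\
&\leq2\gamma\int_{\mathcal J_s}(z_{s-1}-\widehat z(\tau))^\top F(z_{s-1},Q_\tau)\,d\tau\\
&\leq2\eta(z_{s-1}-\widehat z_s)^\top F(z_{s-1},\bar Q_s)+2\eta^2m_s^2.
\end{align*}
On the other hand,
\[
\E_\Q[\|z_s-\widehat z_s\|^2|\mathcal F_{s-1}]-\|z_{s-1}-\widehat z_s\|^2\leq-2\eta(z_{s-1}-\widehat z_s)^\top F(z_{s-1},\bar Q_s)+\eta^2m_s^2.
\]
When the two inequalities are added, the first-order terms cancel. Summing over $s$ and using \eqref{eq:chain} and \eqref{eq:second} gives
\beq\label{eq:track}
\max_{s_0\leq s\leq t}\E_\Q\|z_s-\widehat z_s\|^2\leq C\eta^2\Big(t-s_0+\frac1\delta\Big)\leq CS\Big(\eta+\frac{\eta^2}\delta\Big)\to0.
\eeq

\emph{Step 3: forgetting the starting point.} We have $\tau_{s_1}-\tau_{s_0}\geq S\max\{1,1/\gamma\}$. On the event $I(Q)\leq qS/4$, the second bound in \eqref{eq:ent} gives
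\[
\gamma\int_{\tau_{s_0}}^{\tau_{s_1}}\E_{Q_\tau}\alpha\,d\tau\geq\gamma\Big(\frac{qS}2\max\{1,1/\gamma\}-\frac{qS}4\Big)\geq\frac{qS}4.
\]
By \eqref{eq:mono}, on this event $\|\widehat z_s-z^Q(\tau_s)\|\leq(\|z_{s_0}\|+C)e^{-\rho qS/4}$ for $s\geq s_1$. Define
\[
\mathcal E=\sum_{s=1}^t\omega_s\|z_s-z^Q(\tau_s)\|^2.
\]
The instants $s\leq s_1$ have total weight at most $e^{-S}$. Thus \eqref{eq:second} and \eqref{eq:track} imply
\[
\limsup\E_\Q[\mathcal E;\,I(Q)\leq qS/4]\leq C\big(e^{-S}+e^{-\rho qS/2}\big).
\]
Also, $\Q[I(Q)>qS/4]\leq4C_0/(qS)$. Since $S$ is arbitrary, $\mathcal E\to0$ in $\Q$-probability.

\emph{Step 4: the belief ratio.} Let $\mathcal Y=\sum_s\omega_s\|y_s\|^2$. By \eqref{eq:ent} and \eqref{eq:chain}, $\E_\Q\mathcal Y\leq C$. In the contribution of the learner to \eqref{eq:unfold}, we make three successive replacements.
\begin{itemize}
\item Replacing $z_s$ by $z^Q(\tau_s)$ changes it by at most $\sqrt{\mathcal Y\mathcal E}$.
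\item Replacing $A_{i,s}$ by $v_i$ changes it by at most $C\sqrt{\delta\mathcal Y}$, in view of \eqref{eq:mix}.
\item Replacing $y_s$ by $\E_{\bar Q_s}y$ changes it by a martingale sum, because $z^Q(\tau_s)$ is bounded and $\mathcal F_{s-1}$-measurable. The second moment of this sum is at most $C\delta\,\E_\Q\mathcal Y$.
\end{itemize}
All three changes vanish in probability. Let $f(\tau)=(1-\delta)^{t-s}$ on $\mathcal J_s$, and $f(\tau)=0$ for $\tau\leq\tau_0$. What remains is
\[
v_i\sum_{s=1}^t\int_{\mathcal J_s}f(\tau)\,(\E_{Q_\tau}y)^\top z^Q(\tau_s)\,d\tau.
\]
On $\mathcal J_s$ we have $\|z^Q(\tau)-z^Q(\tau_s)\|\leq C\eta\sqrt{1+d_s}$. Hence replacing $z^Q(\tau_s)$ by $z^Q(\tau)$ costs at most $C\eta\sum_s\omega_s(1+d_s)\leq C\eta(1+I(Q))$. Finally, replacing $f(\tau)$ by $e^\tau$ on $(-\infty,0]$ costs at most $C\int|f(\tau)-e^\tau|(1+d(\tau))\,d\tau$. This vanishes in probability, because $f(\tau)\to e^\tau$ uniformly and in $L^1$ when $\delta\to0$ and $\delta t\to\infty$.

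Summing over the learners gives $B(Q)$. The first term in \eqref{eq:unfold} tends to zero, which completes the proof of the lemma.
\end{IEEEproof}

\subsection{Proof of relation~\eqref{eq:ldp}}
Let $\mathcal A=\{\beta_{k,t}(\theta)\leq0\}$ and $\Phi_\theta=\Phi_\theta(\eta/\delta,\teta/\delta)\leq\Phi^o_\theta$. Fix $\sigma\in(0,1]$.

By \eqref{eq:Phi} and Lemma~\ref{lem:pert}, for each term of the sequence there is a deterministic control with $B(Q)\leq-c_*\sigma$ and $I(Q)\leq\Phi_\theta+(1+C_*)\sigma$. The product law $\Q=\bar Q_1\otimes\cdots\otimes\bar Q_t$ realizes it, so Lemma~\ref{lem:fluid} gives $\Q[\mathcal A]\to1$. In particular, eventually $\P[\mathcal A]>0$. Applying \eqref{eq:dv} to the indicator of $\mathcal A$ multiplied by $\log(1/\P[\mathcal A])$ gives
\[
\Q[\mathcal A]\log\frac1{\P[\mathcal A]}\leq\KL(\Q\|\P)+\log2.
\]
Together with \eqref{eq:chain}, this yields
\beq\label{eq:ldlow}
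-\delta\log\P[\mathcal A]\leq\Phi_\theta+(1+C_*)\sigma+o(1).
\eeq

Conversely, take $\Q=\P[\,\cdot\,|\mathcal A]$. For $\tau\in\mathcal J_s$, let $Q_\tau$ be the law of $\xi_s$ given $\mathcal F_{s-1}$ under $\Q$, and let $Q_\tau=P$ for $\tau\leq\tau_0$. By the chain rule,
\[
\E_\Q I(Q)=\delta\,\KL(\Q\|\P)=-\delta\log\P[\mathcal A],
\]
which is bounded by \eqref{eq:ldlow}. Thus $Q$ is almost surely a control, and $\Q$ realizes it. Since $\Q[\mathcal A]=1$, Lemma~\ref{lem:fluid} gives $\Q[B(Q)\leq c_*\sigma]\to1$.

On the event $B(Q)\leq c_*\sigma$ we have $I(Q)\geq\Phi_\theta-C_*\sigma$. This is immediate if $I(Q)>\Phi_\theta^o+1$. Otherwise, Lemma~\ref{lem:pert} produces a control with $B\leq0$ and cost at most $I(Q)+C_*\sigma$. Taking expectations,
\beq\label{eq:ldup}
-\delta\log\P[\mathcal A]\geq\Phi_\theta-C_*\sigma-o(1).
\eeq
Since $\sigma$ is arbitrary, \eqref{eq:ldlow} and \eqref{eq:ldup} prove \eqref{eq:ldp}.

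\end{document}
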